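# A Provable Advantage of Large Learning Rates under Standard Width Scaling: Few-Shot Learning in a Feed-Forward Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of width $n$ in standard parameterization (SP), trained by SGD with the cross-entropy (CE) loss, often perform best at learning rates near $n^{-1/2}$. Haas et al. (2025) showed that hidden features keep moving at this rate although the logits diverge, and they proposed that this is why it is optimal. We prove an instance of their hypothesis.

The network is one nonlinear layer followed by two linear layers, all trained by single-pass SGD with one constant learning rate. The task is a mixture of $d$ classes in about $d$ dimensions, whose means lie in a common subspace of dimension $d^{o(1)}$ and have squared length $d^{-1+\varepsilon}$, for any $\varepsilon\in(0,1/3)$. In the infinite-width limit, a learning rate of order $n^{-1/2}$ reaches test accuracy $1-o(1)$ at a suitable time $d^{1+o(1)}$. Every learning rate $o(n^{-1/2})$ still has accuracy $o(1)$ after $d^{2-3\varepsilon}$ samples. So does the mean squared error (MSE) loss, at every learning rate $O(1/n)$ for which the loss does not blow up. On this task, optimal learning rates therefore cannot decay faster than $n^{-1/2}$.

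## 1 Introduction

Standard parameterization combines He initialization with a single global learning rate. Its logits stay bounded at large width $n$ only for learning rates $O(1/n)$, and then the network trains as a kernel method (Yang and Hu, 2021). Tuned learning rates decay much more slowly.

Haas et al. (2025) explained why this does not destroy training. Under the CE loss there is a *controlled divergence* regime between $n^{-1}$ and $n^{-1/2}$, in which only the logits blow up. At its upper edge the hidden features move by a width-independent amount.

Moving features need not be useful features. Haas et al. observe in experiments that the optimal learning rate tends to sit at the edge, and that CE outperforms MSE in SP. They expect that any proof about optimal exponents will need assumptions on the architecture and the data. This leaves the following question.

> *Can SGD at the edge of controlled divergence learn something that the same network cannot learn at any smaller learning rate scaling, or under the MSE loss?*

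We answer it for a feed-forward block with a linear readout, on a classification task with many classes. Our contributions are:

**(a) Smaller learning rates and the MSE loss are slow.** With $d$ classes, the accuracy is $o(1)$ for $d^{2-3\varepsilon}$ steps. This holds under CE for all learning rates $o(n^{-1/2})$, and under MSE for all learning rates $O(1/n)$ without loss blowup (Theorem 1).

**(b) At the edge, few examples per class suffice.** Plain SGD with a learning rate $\Theta(n^{-1/2})$ reaches accuracy $1-o(1)$ from $d^{1+o(1)}$ samples (Theorem 2). It uses no layerwise training, schedule, large batch or regularization.

**(c) The optimal exponent.** At that sample size, $1/2$ is the unique optimal exponent among all $\alpha\ge 1/2$ in $\eta_n\propto n^{-\alpha}$ (Corollary 3).

**(d) A mechanism.** For almost all of training the network predicts the label of the previous example. Its residuals then stay of order one, and they amplify the directions shared by the classes exponentially.

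All results take $n\to\infty$ first and then $d$ large. The second hidden layer is linear, and we do not study learning rates above $n^{-1/2}$.

## 2 Background and setting

A detailed account of related work is given in Appendix A.

**Network.** For inputs $\xi\in\mathbb R^{d_{in}}$ and $d$ classes, let
$$f(\xi)=W^3W^2\phi(W^1\xi),\qquad W^1\in\mathbb R^{n\times d_{in}},\quad W^2\in\mathbb R^{n\times n},\quad W^3\in\mathbb R^{d\times n}.$$
The weights are initialized independently as $N(0,c_\phi/\texttt{fan\_in})$. For standard Gaussians $g,g'$ with correlation $u$, put
$$\kappa(u)=\mathbb E\,\phi(\sqrt{c_\phi}\,g)\,\phi(\sqrt{c_\phi}\,g')=\sum_{k\ge0}\kappa_ku^k,\qquad \kappa_k\ge0 .$$
We assume that $\phi$ is Lipschitz, so that $\kappa'(1)<\infty$, and that $\kappa_0,\kappa_1,\kappa_2>0$. ReLU is an example.

**Training.** At step $t=0,1,\dots$ we draw a fresh example $(\xi_t,y_t)$ and update all three matrices by SGD with learning rate $\eta_n$. The residual is $\chi_t=e_{y_t}-\sigma(f_t(\xi_t))$ under CE, where $\sigma$ is the softmax, and $\chi_t=e_{y_t}-f_t(\xi_t)$ under MSE.

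Let $\mathrm{acc}_n(\eta_n,T)$ be the probability that the true label of a test point has the strictly largest logit after $T$ steps. The probability includes the initialization and the training sample.

**Task.** Fix $\varepsilon\in(0,1/3)$ and a rank $r$ with $\log^{18}d\le r\le d^{o(1)}$. Let $a_1,\dots,a_d\in\mathbb R^r$ be any unit vectors with
$$\sum_ca_c=0,\qquad \sum_ca_ca_c^\top=\frac dr I,\qquad |\langle a_c,a_{c'}\rangle|\le\rho:=r^{-4/9}\quad(c\ne c').\tag{1}$$
Such vectors exist for all large $d=2^k$. Take $a_c=r^{-1/2}((-1)^{c\cdot v_i})_{i\le r}$ for $c\in\mathbb F_2^k$, with random $v_i\in\mathbb F_2^k$. With high probability the $v_i$ are distinct and nonzero, and Hoeffding's inequality gives the last condition.

An example has a uniform label $y\in[d]$, independent noise $z$ uniform on $\mathbb S^{d-1}$, and input
$$\xi=\sqrt{r+d}\;x,\qquad x=\big(\delta a_y,\ \sqrt{1-\delta^2}\,z\big),\qquad \delta^2=d^{-1+\varepsilon}.$$
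Training is rotation invariant, so the position of the signal subspace does not matter.

**Notation.** Constants depend only on $\phi,c_\phi,\varepsilon$, and $\tilde O$ hides factors $d^{o(1)}$. In statements about $n\to\infty$, the task and the number of steps are fixed.

## 3 Smaller learning rates and the MSE loss need nearly quadratically many samples

**Theorem 1 (Lower bound below the edge).** *In the setting of Section 2 there is $\iota>0$ such that, for all large $d$ and all $T\le d^{2-3\varepsilon}$,*
$$\limsup_{n\to\infty}\mathrm{acc}_n(\eta_n,T)\le d^{-\iota}$$
*in each of the following cases.*

*(a) The loss is CE and $\eta_n=o(n^{-1/2})$.*

*(b) The loss is MSE, $\eta_n=O(1/n)$, and $\limsup_n\mathbb E|\chi_t|^2\le d^{1+\varepsilon/10}$ for all $t\le T$.*

Case (a) covers the stable regime and the whole interior of the controlled divergence regime, with arbitrary prefactors. In case (b) the initial loss is of order $d$. The last condition thus only excludes runs whose loss grows by a power of $d$.

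In these regimes the features are frozen, and each class must locate the signal subspace from its own examples. The proof is in Appendix C.

## 4 Cross-entropy loss at the edge learns from few examples per class

**Theorem 2 (Few-shot learning at the edge).** *In the setting of Section 2 with the CE loss, for all large $d$ there are $\eta=d^{-\varepsilon/2+o(1)}$ and $T\le r^{21}d$ such that*
$$\lim_{n\to\infty}\mathrm{acc}_n(\eta\,n^{-1/2},T)\ge1-O(r^{-1/18}).$$
*Moreover, there is $T_1=(1-o(1))T$ such that, with limiting probability $1-O(1/d)$, the prediction on $\xi_t$ is $y_{t-1}$ for all $1\le t<T_1$.*

For polylogarithmic $r$, this is a polylogarithmic number of examples per class, against $d^{1-3\varepsilon}$ in Theorem 1. We outline the mechanism here and give the proof in Appendix D.

**The network copies the last label.** Since $\kappa_0>0$, all inputs share a common feature. An update raises the logit of the current label on every input, so the next example is assigned that label. The saturated softmax then gives $\chi_t=e_{y_t}-e_{y_{t-1}}$, which passes the advantage on to the next label.

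**Shared features grow underneath.** During this phase the hidden layer's response to the signal subspace and the matching component of the readout reinforce each other. All classes contribute to the same $r$ directions. The response grows by a factor $d^{(1-\varepsilon)/2-o(1)}$ while the accuracy stays at chance.

**The transition is abrupt.** The signal overtakes the advantage of the last label at almost the same time for all classes. From then on, each mistake increases the margin of its own class, which limits the number of further mistakes.

## 5 Consequences for optimal learning rates and the choice of loss

**Corollary 3 (Optimal exponent).** *In the setting of Section 2, let $d$ be large and let $T$ be as in Theorem 2. Under CE, every sequence $\eta_n$ with*
$$\mathrm{acc}_n(\eta_n,T)\ge\sup_{\eta'>0}\mathrm{acc}_n(\eta',T)-\tfrac12$$
*satisfies $\liminf_n\sqrt n\,\eta_n>0$. Among the scalings $\eta\,n^{-\alpha}$ with $\alpha\ge1/2$ and tuned $\eta$, only $\alpha=1/2$ has accuracy above $d^{-\iota}$ as $n\to\infty$.*

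*Proof.* By Theorem 2 the supremum exceeds $3/4$ for large $n$. Since $T\le d^{2-3\varepsilon}$, Theorem 1(a) applies along any subsequence on which $\sqrt n\,\eta_n\to0$. ∎

Thus, on this task, a well-tuned learning rate must lie in the range where logits diverge. Combining Theorem 1(b) with Theorem 2 also separates the two losses in SP by a factor $d^{1-3\varepsilon-o(1)}$ in sample size.

## 6 Discussion and future work

**What the separation compares.** The lower bound concerns the same network and optimizer at other learning rates or with another loss. It does not concern all algorithms. The signal directions have above-average variance, which a spectral method could exploit.

**Limitations.** The logarithmic powers are large and have not been optimized, and we give no bound on the required width. Theorem 2 provides one good stopping time and does not describe later training.

**Nonlinear hidden layers.** Our proof uses that the updates of the common feature telescope. A nonlinearity after $W^2$ would gate these updates and break the cancellation. Whether a comparable separation holds for deep ReLU MLPs remains open.

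## Appendix A. Detailed related work

**Width scaling.** The controlled divergence regime and the hypothesis studied here are due to Haas et al. (2025). Golikov (2020) and Atanasov et al. (2025) study related regimes under CE. Hayou (2026) proves learning rate transfer for linear networks in μP, and shows that the one-step MSE optimum in SP tends to zero. Sakai and Imaizumi (2026) and Wen et al. (2026) treat transfer at growing horizons. We know of no earlier proof that test performance under SGD in SP forces a learning rate $\Omega(n^{-1/2})$.

**Large steps under CE.** Wu et al. (2024), Cai et al. (2024) and Emmanouilidis et al. (2026) give optimization guarantees at large step sizes. Tyurin (2025) reduces large-norm two-layer linear models to a quadratic perceptron, and proves an acceleration on a two-point dataset. Our limit (3) is such a perceptron, so this reduction is not our idea. The decay of the common feature in (7) is a form of the catapult effect of Lewkowycz et al. (2020).

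**Learned versus fixed features.** Separations are known from a large first step (Damian et al., 2022; Ba et al., 2022) and from minibatch SGD (Glasgow, 2024). Distribution-free separations appear in Barzilai (2026) and, for ordinary SGD, in arXiv:2612.26136. These works compare a network with fixed features, often in a stronger sense than Theorem 1. Our subject is how the learning rate must scale with width within one family of networks.

The exponential growth of aligned modes goes back to Saxe et al. (2014). The statistical value of a shared representation is classical (Maurer et al., 2016).

## Appendix B. The infinite-width limits

We write functions of $\xi$ as functions of $x$. Let $f_0$ have independent centered Gaussian process coordinates with covariance $c_\phi^2\kappa(x\cdot x')$, and let $\pi=\sigma(f_0(x_0))$. Given scores $F_t$, the *hard residuals* are
$$\chi_0=e_{y_0}-\pi,\qquad \chi_t=e_{y_t}-e_{\arg\max F_t(x_t)}\quad(t\ge1).$$

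**Lemma 4.** *Fix the task and the number of steps. The predicted labels converge jointly in law to those of the following recursions.*

*(a) Let $\sqrt n\,\eta_n\to0$ and $2c_\phi n\eta_n\to\beta$. If $\beta<\infty$, then for both losses the limit is*
$$f_t(x)=f_0(x)+\beta\sum_{i<t}\kappa(x_i\cdot x)\chi_i.\tag{2}$$
*If $\beta=\infty$ and the loss is CE, the limit is $F_t(x)=\sum_{i<t}\kappa(x_i\cdot x)\chi_i$ with hard residuals.*

*(b) Let the loss be CE and $\eta_n=\gamma/\sqrt{\kappa_0n}$, with $\gamma$ outside a Lebesgue null set. Let $\Phi$ be a feature map of $K(x,x')=\kappa(x\cdot x')/\kappa_0$, with values in a Hilbert space $\mathcal H$. The limit has hard residuals and scores $F_{t,c}(x)=\langle b_c^t,h^t(x)\rangle$. Here, in $\mathcal E=\mathbb R^d\oplus\mathcal H$, we have $b^0_c=e_c$, $h^0=\Phi$, and*
$$b_c^{t+1}=b_c^t+\gamma\chi_{t,c}\,h^t(x_t),\qquad h^{t+1}(x)=h^t(x)+\gamma K(x_t,x)\sum_c\chi_{t,c}b_c^t.\tag{3}$$

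*Proof.* Condition on the examples, including the test point. Put $\psi_t=\phi(W^1_t\xi)/\sqrt n$, $H_t=W_t^2\psi_t$, $B_t=W^3_t$ and $\bar\gamma=\sqrt n\,\eta_n$. The logits are $\sqrt nB_tH_t$.

At initialization,
$$\langle\psi_0(x),\psi_0(x')\rangle\to\kappa(x\cdot x'),\quad \langle H_0(x),H_0(x')\rangle\to c_\phi\kappa(x\cdot x'),\quad B_0B_0^\top\to c_\phi I$$
in probability, and the logits converge in law to $f_0$.

By induction on $t$, the residuals and the operator norms of $W^2_t,W_t^3$ are $O_{\mathbb P}(1)$. Each step therefore changes $W^1$ by $O_{\mathbb P}(\eta_n)$ in Frobenius norm, and $\psi$ by $O_{\mathbb P}(\bar\gamma/n)$. Hence
$$B_{t+1}=B_t+\bar\gamma\chi_tH_t(x_t)^\top,\qquad H_{t+1}(x)=H_t(x)+\bar\gamma\langle\psi_t(x_t),\psi_t(x)\rangle B_t^\top\chi_t+O_{\mathbb P}(\bar\gamma/n).$$
If $\bar\gamma\to0$, multiplying these identities gives the logit increment $n\eta_n(2c_\phi\kappa(x_t\cdot x)\chi_t+o_{\mathbb P}(1))$. This also closes the induction on the MSE residuals.

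If $\bar\gamma$ is constant, consider the Gram matrix of the rows of $B_t/\sqrt{c_\phi}$ and the vectors $H_t(x)/\sqrt{c_\phi\kappa_0}$. Up to $o_{\mathbb P}(1)$, it obeys the same polynomial recursion as the Gram matrix in (3).

When the logits diverge, the softmax converges to the argmax provided the limit has no ties. Fix $c\ne c'$ and one of the finitely many possible sequences $\chi_1,\chi_2,\dots$. The sum $\sum_{i<t}(\chi_{i,c}-\chi_{i,c'})K(x_i,x)$ is almost surely nonzero, because $\pi_c-\pi_{c'}$ has no atoms and $K(x_0,x)\ne0$ almost surely. This settles (a).

In (b), the score difference is a polynomial in $\gamma$ whose linear coefficient is twice this sum. By Fubini's theorem, for almost every $\gamma$ there are almost surely no ties. ∎

## Appendix C. Proof of Theorem 1

By passing to subsequences, it suffices to bound the accuracy $\mathrm{acc}_T$ of the limits in Lemma 4(a), uniformly in $\beta$. Clearly $\mathrm{acc}_0=1/d$. We call a quantity *negligible* if it is $d^{-\Omega(1)}$.

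### C.1 Reduction to pairs of classes

Draw one test noise $z$, and let $x^c$ be the input with this noise and label $c$. For $c\ne c'$, let $G=f_{T,c}-f_{T,c'}$. If both $x^c$ and $x^{c'}$ are classified correctly, then $G$ changes sign between them, so
$$|G(x^c)|\le|G(x^c)-G(x^{c'})|.\tag{4}$$
Let $\mathcal S$ be any set of classes determined by training. By Jensen's inequality over $z$ and the training run,
$$\mathbb P(\text{correct},\ y\in\mathcal S)^2\le\frac1d+\frac1{d^2}\sum_{c\ne c'}\mathbb P\big(c,c'\in\mathcal S\text{ and (4) holds}\big).\tag{5}$$

For $\beta<\infty$ and all $u>0$ we also have
$$\mathbb P(|G(x^c)|\le u)\le O(u+1/d+T/d^2).\tag{6}$$
To see this, condition on $z$, the training data and the values $f_0(x_t)$ for $t<T$. Then $G(x^c)$ is Gaussian. Since $\kappa_2>0$, its variance is at least a constant times the squared distance from $z\otimes z$ to the span of the $z_t\otimes z_t$.

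The second moment operator of $z\otimes z$ has one eigenvalue $1/d$, and all others are at most $2/d^2$. The projection onto the span thus has mean square at most $1/d+2T/d^2$. Markov's inequality gives (6).

### C.2 Cross-entropy loss

Put $\epsilon_0=\varepsilon/10$ and $\alpha_t=\chi_{t,c}-\chi_{t,c'}$. Then $G=G_0+\beta\sum_t\alpha_t\kappa(x_t\cdot x)$. In the case of hard residuals, read $G_0=0$ and $\beta=1$. Call the pair $(c,c')$ *sparse* if
$$0<\|\alpha\|_1\le d^{1/2-\varepsilon-2\epsilon_0}\|\alpha\|_2.$$

**Sparse pairs rarely satisfy (4).** We use Theorem 1 of Raskutti et al. (2010). A standard Gaussian $d\times p$ matrix $X$ satisfies, with probability $1-O(e^{-\Omega(d)})$ and for all $v$,
$$|Xv|/\sqrt d\ge\tfrac14\|v\|_2-9\sqrt{\log p/d}\,\|v\|_1.$$
Normalizing the columns gives $|\sum_t\alpha_tz_t|\ge\|\alpha\|_2/10$ for all sparse pairs, outside a negligible event.

Outside another negligible event, $|z_t\cdot z|\le\log d/\sqrt d$ for all $t$. Put $N=\beta\|\alpha\|_2/\sqrt d$. Taylor expansion of $\kappa$ gives, at both $x^c$ and $x^{c'}$,
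$$G=G_0+\beta\kappa_0\sum_t\alpha_t+\beta\kappa_1(1-\delta^2)\Big\langle\sum_t\alpha_tz_t,\,z\Big\rangle+O(\beta\delta^2\|\alpha\|_1).$$
For a sparse pair the last term is $O(d^{-2\epsilon_0}N)$. Given the training run, the term linear in $z$ has density $O(1/N)$. We may also assume that $|G_0|\le\log d$ at both points and that $|G_0(x^c)-G_0(x^{c'})|\le\delta\log d$.

If $G_0=0$ or $N\ge d^{\epsilon_0}$, then (4) confines the linear term to an interval of length $O(Nd^{-\epsilon_0}\log d)$. This has negligible probability. Otherwise (4) implies $|G(x^c)|\le O(d^{-\epsilon_0})+\delta\log d$, which has negligible probability by (6).

**Most classes form sparse pairs.** Let $m=T/d\le d^{1-3\varepsilon}$. Since $\sum_{t,c}|\chi_{t,c}|\le2T$, all but a fraction $d^{-\epsilon_0}$ of the classes satisfy $\sum_t|\chi_{t,c}|\le2md^{\epsilon_0}$. Call these classes *light*.

Call a class *hard* if at least $k$ training examples of that class were misclassified on arrival. Here $k=1$ if $m\le d^{\epsilon_0}$, and $k=m/\log d$ otherwise. A mistake on class $c$ gives $\alpha_t\ge1/2$. So two light, hard classes satisfy
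$$\|\alpha\|_1/\|\alpha\|_2\le8md^{\epsilon_0}/\sqrt k\le d^{1/2-\varepsilon-2\epsilon_0}.$$
By (5), $\mathrm{acc}_T$ is at most a negligible $\epsilon_1$ plus the contribution of the classes that are not hard.

Suppose $m\le d^{\epsilon_0}$. A class that is not hard is either unseen or was predicted correctly at its first occurrence. Given the data, the scores of unseen classes are exchangeable. Hence unseen classes contribute at most $1/d$, and the expected number of correct first occurrences is at most $\sum_{k\le d}1/k$. So $\mathrm{acc}_T\le\epsilon_1$ after enlarging $\epsilon_1$.

Suppose $m>d^{\epsilon_0}$. Outside a negligible event, each class occurs at least $m(1-1/\log d)$ times. A class that is not hard was then predicted correctly at least $m(1-2/\log d)$ times. Write $\overline{\mathrm{acc}}_T=T^{-1}\sum_{t<T}\mathrm{acc}_t$. Enlarging $\epsilon_1$ once more, we obtain in both cases
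$$\mathrm{acc}_T\le\epsilon_1+\Big(1+\frac3{\log d}\Big)\overline{\mathrm{acc}}_T,\qquad\text{so}\qquad \overline{\mathrm{acc}}_{T+1}\le\Big(1+\frac{3}{(T+1)\log d}\Big)\overline{\mathrm{acc}}_T+\frac{\epsilon_1}{T+1}.$$
Iterating gives $\mathrm{acc}_T=O(\epsilon_1\log d)$, which proves (a).

### C.3 MSE loss

For a random vector-valued function $g$, write $\|g\|^2=d^{-1}\mathbb E|g(x)|^2$. Put $\Lambda=d^{\varepsilon/10}$. By Fatou's lemma, $\mathbb E|\chi_t|^2\le d\Lambda$ in the limit. Since $f_1-f_0=\beta\kappa(x_0\cdot x)\chi_0$ and $\mathbb E|\chi_0|^2=\Theta(d)$, it follows that $\beta=O(\sqrt\Lambda)$.

With $u_0=(1-\delta^2)z\cdot z'$, split $\kappa(x\cdot x')=K^{(0)}+K^{(1)}+K^{(2)}$, where
$$K^{(0)}=\kappa(u_0),\qquad K^{(1)}=\delta^2\langle a_y,a_{y'}\rangle\kappa'(u_0).$$
All three kernels are positive semidefinite. The remainder $K^{(2)}$ is always $O(\delta^2)$, and it is $O(\delta^4)$ when $|z\cdot z'|\le1/2$. Split $f_0$ into independent Gaussian parts accordingly, and split (2) as $f_t=f_t^{(0)}+f_t^{(1)}+f_t^{(2)}$.

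The triangle inequality gives
$$\|f_t^{(2)}\|=O(\delta+\beta T\sqrt\Lambda\,\delta^4)=O(d^{-0.9\varepsilon}).$$
The same bound holds if each coordinate is evaluated at an arbitrary fixed label.

Let $\mathcal K$ be the integral operator of $K^{(1)}$. Then $0\preceq\beta\mathcal K\preceq I$. Also $\mathcal Kf_t^{(0)}=0$, because $f_t^{(0)}$ depends only on $z$ and $\sum_ca_c=0$. Therefore
$$f^{(1)}_{t+1}=(I-\beta\mathcal K)f_t^{(1)}+\beta\mathcal K(e_y-f_t^{(2)})+\beta D_t,$$
with martingale differences satisfying $\|D_t\|=O(\delta^2\sqrt\Lambda)$. Since $\|\beta\mathcal K(I-\beta\mathcal K)^k\|\le1/(k+1)$,
$$\|f_T^{(1)}\|=O\big(\delta+(d^{-1/2}+d^{-0.9\varepsilon})\log d+\beta\delta^2\sqrt{T\Lambda}\big)=O(d^{-0.4\varepsilon}).$$

The function $f_T^{(1)}$ is linear in $a_y$. By (1), replacing the average over labels by a maximum costs a factor $\sqrt r$. So the right side of (4) has mean square $\tilde O(d^{-0.8\varepsilon})$, averaged over pairs. Markov's inequality, (6) with $u=d^{-\varepsilon/4}$, and (5) prove (b). ∎

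## Appendix D. Proof of Theorem 2

We analyze the recursion (3).

### D.1 Parameters and the good event

Let $s^2=\kappa_1\delta^2/\kappa_0$, $\tau=r^{-1/3}$ and $\rho_1=r^{-7/18}$, so that $r^{-1/2}\ll\rho\ll\rho_1\ll\tau$. Choose $\omega\in[r^{-20},2r^{-20}]$ such that
$$\gamma=\frac\omega s\sqrt{r/d}$$
avoids the null set of Lemma 4. Then $\gamma=d^{-\varepsilon/2+o(1)}$, and $d^{-1/2}\le s\le\gamma^2$ because $\varepsilon<1/3$.

Set
$$\mu=\frac\omega d,\qquad g_j=\frac{s\,e^{\mu j}}{\sqrt{2\omega}},\qquad m=\Big\lceil\frac{\log d}\omega\Big\rceil,\qquad\Delta=\sqrt m\log d.$$
Let $T_1$ be the largest $j$ with $g_j^2\le1-\rho_1$, and let $T_2=T_1+\lceil\tau/\mu\rceil$. Then $T_2\le md\le r^{21}d$, $T_1=(1-o(1))T_2$ and $\omega\Delta\le r^{-9}$. We call $[T_1,T_2)$ the *window*.

The kernel $\nu(x,x')=K(x,x')-1-s^2\langle a_y,a_{y'}\rangle$ is positive semidefinite. We may therefore take
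$$\mathcal E=\mathbb R^d\oplus\mathbb Re_*\oplus\mathbb R^r\oplus\mathcal N,\qquad\Phi(x)=e_*+s\,a_y+\zeta(x),$$
where $\zeta(x)\in\mathcal N$ is a feature map of $\nu$. Write $v_t=\sum_c\chi_{t,c}b_c^t$.

With probability $1-O(1/d)$, the following hold up to time $T_2$.

**(G1)** For every class $c$ and interval $I$, the number of $t\in I$ with $y_t=c$ is within $\Delta$ of $|I|/d$, and $|\sum_{t\in I:\,y_{t-1}=c}a_{y_t}|\le\Delta$. At most $2m$ steps repeat the preceding label. Also $\|\pi\|_\infty\le d^{-1/2}$.

**(G2)** The matrix $(\nu(x_t,x_{t'}))$ has operator norm $\tilde O(1)$ and off-diagonal entries $\tilde O(d^{-1/2})$.

**(G3)** For all $t$, $\;|\sum_{i<t}\nu(x_i,x_t)v_i|\le\tilde O(d^{-1/2})(\sum_{i<t}|v_i|^2)^{1/2}$. The same holds with $\langle e_c,v_i\rangle$ in place of $v_i$, for every $c$.

Property (G1) follows from Bernstein's inequality, Azuma's inequality for vector martingales, and Gaussian tail bounds.

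For the other two, with the required probability,
$$\nu(x_t,x_{t'})=\tfrac{\kappa_1}{\kappa_0}(1-\delta^2)\,z_t\cdot z_{t'}+\tilde O(1/d)\qquad(t\ne t'),$$
and the matrix with columns $z_t$ has norm $\tilde O(1)$. This gives (G2). For (G3), apply Cauchy–Schwarz to the remainder. To the linear part apply concentration on the sphere, using that $z_t$ is independent of the past.

From now on we work on this event.

### D.2 The induction hypothesis and the exact equations

Call all steps before $T_1$, and all mistakes in the window, *active*. The other steps change nothing. Number the active steps $j=0,1,\dots$, and set $e_{y_{-1}}:=\pi$. We prove by induction that
$$\chi_j=e_{y_j}-e_{y_{j-1}}\quad\text{at every active step}.\tag{H}$$

Fix a time $1\le t<T_2$, and assume (H) for the $J$ active steps before it. Denote the current example by $(x_J,y_J)$. By (G1), $\sum_j|\chi_{j,c}|\le5m$ for every $c$.

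Let $h_j=h^j(x_j)$ and $\zeta_j=\zeta(x_j)$. By (3),
$$h_j=p_j+u_j+\zeta_j+N_j,$$
where $u_j=sS_ja_{y_j}$ and
$$p_j=e_*+\gamma\sum_{i<j}v_i,\qquad S_j=I+\gamma s\sum_{i<j}v_ia_{y_i}^\top,\qquad N_j=\gamma\sum_{i<j}\nu(x_i,x_j)v_i.$$
The map $S_j:\mathbb R^r\to\mathcal E$ is the hidden layer's response to the signal, and $I$ is the inclusion.

Put $q_j=b^j_{y_{j-1}}$, with $q_0=\pi$. Put also $\bar p_j=p_j-\gamma q_j$ and $o_j=\gamma q_j+\zeta_j+N_j$, so that $h_j=\bar p_j+u_j+o_j$. With $\lambda_j=\chi_{j,y_j}\in[0,1]$, hypothesis (H) gives $q_{j+1}-q_j=v_j+\gamma\lambda_jh_j$. Hence
$$\bar p_{j+1}=\bar p_j-\gamma^2\lambda_jh_j,\qquad\text{and so}\qquad \bar p_j=\Pi_j\bar p_0-\big(Q(u+o)\big)_j.\tag{7}$$
Here $\Pi_j=\prod_{k<j}(1-\gamma^2\lambda_k)$, and $Q_{ji}=\gamma^2\lambda_i\prod_{i<k<j}(1-\gamma^2\lambda_k)$ for $i<j$.

The rows of $Q$ sum to at most one. All but $2m+1$ of the $\lambda_k$ equal one, so
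$$\Pi_j\le2(1-\gamma^2)^j,\qquad Q_{ji}\le2\gamma^2(1-\gamma^2)^{j-i}.$$
In particular $Q$ has norm at most 2 on $\ell^2$.

Finally, (H) gives, for any sequence $k_i$ and $j\ge1$,
$$\sum_{i<j}\chi_{i,c}k_i=\mathbb 1(y_{j-1}=c)\,k_j-\pi_ck_0+\sum_{i<j:\,y_i=c}(k_i-k_{i+1}).\tag{8}$$

### D.3 Growth of the shared features

Let $A:\mathbb R^r\to\mathbb R^d$ have rows $\sqrt{r/d}\,a_c^\top$. By (1), both $A$ and $P=(I+A)/\sqrt2$ are isometries into $\mathcal E$. Define $g=g_{\min(J,T_1)}$ and
$$\hat S_j=\frac s{\sqrt\omega}S_j,\qquad Y_c=\omega\sum_{i<J}\chi_{i,c}\hat S_ia_{y_i},\qquad\Gamma_j=\frac{\omega r}d\sum_{T_1\le i<j}(a_{y_i}-a_{y_{i-1}})a_{y_i}^\top.$$
For a unit vector $\theta\in\mathcal E$ with components $b^0\in\mathbb R^d$, $w_0\in\mathbb R^r$ and $\theta_{\mathcal N}\in\mathcal N$, let
$$\varsigma(\theta)=|w_0|+\sqrt{r/d}\,\|b^0\|_1+\gamma^{1/2}|\theta_{\mathcal N}|+\gamma^{3/2}.$$

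**Lemma 5.** *For all unit $\theta$ and all $j\le J$, we have $|\hat S_j^*\theta|=O(\varsigma(\theta))$. Moreover $\|\Gamma_J\|=O(\tau)$, and*
$$\hat S_J=gP(I+\Gamma_J)+O(r^{-1/2}),\qquad Y_c=gP\Big(a_c+\omega\sum_{T_1\le i<J}\chi_{i,c}a_{y_i}\Big)+O(r^{-1/2}).$$

*Proof.* Given the residuals, the equations are linear. In this proof we replace each $\mathcal E$-valued quantity by its inner product with $\theta$. We write $w_j=S_j^*\theta$, $\varsigma=\varsigma(\theta)$ and $M_k=\varsigma+\max_{j\le k}|w_j|$.

**Step 1: the other components have little effect.** Fix $k\le J$ and take $\ell^2$ norms over $j<k$. We have
$$v_j=\langle\chi_j,b^0\rangle+\gamma(Lh)_j,\qquad L_{ji}=\mathbb 1(i<j)\langle\chi_i,\chi_j\rangle.$$
The absolute row and column sums of $L$ are at most $10m$, and $q$ has a representation of the same kind. Triangular truncation increases an operator norm by at most a logarithmic factor, by dyadic decomposition. So (7) and (G2) give
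$$\|v\|+\|q\|=\tilde O(1+\gamma\|h\|),\qquad \|h\|=O(\gamma^{-1}+\|u\|+\|o\|),$$
$$\|o\|=\tilde O(|\theta_{\mathcal N}|+\gamma\|v\|+\gamma\|q\|).$$
Since $\gamma s\sqrt{md}=\tilde O(1)$, we have $\gamma\|u\|=\tilde O(M_k)$. Solving the three inequalities yields
$$\|v\|=\tilde O(1+M_k),\qquad\|o\|=\tilde O(|\theta_{\mathcal N}|+\gamma+\gamma M_k).\tag{9}$$

Define $\tilde b^j=b^0+\gamma s\sum_{i<j}\chi_i\langle w_i,a_{y_i}\rangle\in\mathbb R^d$. Then
$$w_{j+1}=w_j+\gamma s\langle\chi_j,\tilde b^j\rangle a_{y_j}+R_j,\qquad R_j=\gamma^2s\,\big(L(h-u)\big)_j\,a_{y_j}.\tag{10}$$
By (7), $h-u=\Pi\bar p_0+(I-Q)o-Qu$. We bound the contribution of each term to $\sum_j|R_j|$.

- The first has $\ell^1$ norm $O(\gamma^{-2})$ and contributes $\tilde O(s)$.
- The second contributes $\tilde O(\gamma\|o\|)$, by Cauchy–Schwarz.
- The third is bounded by $sM_k$ and has increments at most $2\gamma^2sM_k$. By (8), $|(LQu)_j|\le4sM_k$. It contributes at most $4\omega^2rmM_k$.

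With (9) and $s\le\gamma^2$, we conclude that
$$\sum_{j<k}|R_j|=O(r^{-18}M_k).\tag{11}$$

**Step 2: before the window.** Let $k\le\min(J,T_1)$. By (G1), the sums $\sum_{i<j}\chi_{i,c}a_{y_i}-(j/d)a_c$ have norm at most $3\Delta$.

The total variation of $\tilde b_c$ up to time $k$ is at most $5m\gamma sM_k$. Hence
$$\sqrt{r/d}\,\sum_c\big(|b^0_c|+\mathrm{TV}(\tilde b_c)\big)=O(r\log d)\,M_k.$$
By (10) and (11), $\mathrm{TV}(w)=O(r\log^2d)M_k\le r^2M_k$.

Put $\bar b_j=A^\top b^0+\mu\sum_{i<j}w_i$. Summation by parts and $\omega\Delta\le r^{-9}$ give
$$\tilde b_c^k=b_c^0+\sqrt{r/d}\,\big(\langle a_c,\bar b_k-\bar b_0\rangle+O(r^{-7}M_k)\big),\tag{12}$$
$$w_k=w_0+\mu\sum_{j<k}A^\top\tilde b^j+O(r^{-7}M_k)=w_0+\mu\sum_{j<k}\bar b_j+O(r^{-6}M_k).$$

Let $M^*=\max_ke^{-\mu k}M_k$. Variation of constants for $w_k\pm\bar b_k$ shows that
$$\big|w_k\pm\bar b_k-(1\pm\mu)^k(w_0\pm\bar b_0)\big|=O(r^{-6}\log d)\,M^*e^{\mu k}.$$
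Since $|w_0|+|\bar b_0|\le\varsigma$, this implies $M^*=O(\varsigma)$. Consequently both $w_k$ and $\bar b_k$ equal
$$\tfrac12e^{\mu k}(w_0+\bar b_0)+O(\varsigma)(1+r^{-5}e^{\mu k})=\frac{\sqrt\omega}s\Big(g_kP^*\theta+O(r^{-5}\varsigma)\Big).\tag{13}$$

Now $\varsigma=O(\sqrt r)$, and
$$\langle\theta,Y_c\rangle=\frac{s}{\sqrt\omega}\sqrt{d/r}\,(\tilde b^J_c-b_c^0).$$
So (12) and (13) prove the lemma for $J\le T_1$, with errors $O(r^{-4})$.

**Step 3: inside the window.** Let $J>T_1$, and let all sums run over active steps in the window. By (G1) and (1),
$$\sum_j|\chi_{j,c}|\le\frac{4\tau}\omega,\qquad\sum_ja_{y_j}a_{y_j}^\top\preceq\frac{2\tau d}{\omega r}I.$$
By Cauchy–Schwarz, whenever $|k^j_c|\le\psi_c$ for all $j$ and $c$,
$$\gamma s\Big|\sum_j\langle\chi_j,k^j\rangle a_{y_j}\Big|\le4\tau|\psi|.\tag{14}$$
For $k^j=Aw'$ the vector on the left is $\Gamma^\top w'$. Hence $\|\Gamma_j\|\le4\tau$.

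Write $w=w_{T_1}$, $D=\max_j|w_j-w|$ and $\Sigma=\varsigma\sqrt\omega/s$. Note that $\Sigma\ge d^{\Omega(1)}$. By (12) and (13), $|w|=O(\Sigma)$ and $|\tilde b^{T_1}-Aw|=O(r^{-5}\Sigma)$.

In the window, $\tilde b_c$ moves by at most $\gamma s\sum_i|\chi_{i,c}|(|\langle a_{y_i},w\rangle|+D)$. Another application of Cauchy–Schwarz shows that $\psi_c=\max_j|\tilde b_c^j-(Aw)_c|$ satisfies
$$|\psi|=O(r^{-5}\Sigma+\tau|w|+\tau\sqrt r\,D).$$
By (10), (11) and (14),
$$|w_j-(I+\Gamma_j)^\top w|=O(r^{-5}\Sigma+\tau^2|w|+\tau^2\sqrt r\,D).$$

Since $\tau^2\sqrt r=o(1)$, it follows that $D=O(\tau|w|+r^{-5}\Sigma)$. The last display is then $O(r^{-1/2}|w|+r^{-5}\Sigma)$. This proves the claims about $\hat S$. The claim about $Y_c$ follows because $\hat S_i=gP+O(\tau)$ throughout the window. ∎

### D.4 The scores

Write $y=y_J$ for the current label and $y'=y_{J-1}$ for the last active label.

**Lemma 6.** *For every class $c$,*
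$$\frac{F_{t,c}(x_J)}\gamma=(1+\Pi_J^2)\,\mathbb 1(c=y')+g^2\Big(\langle a_c,a_y\rangle+a_c^\top\Gamma_Ja_y+\omega\sum_{T_1\le i<J}\chi_{i,c}\langle a_{y_i},a_y\rangle\Big)+O(\rho).$$

*Proof.* We write $\approx$ for equality up to $d^{-\Omega(1)}$.

First, $|h_j|\le C_0$ for a constant $C_0$, by induction on $j$. If this holds before $j$, then $|b^j_c-e_c|=\tilde O(\gamma)$, so $|q_j|$ and the earlier $|v_i|$ are at most 3. By (G3), $|N_j|=\tilde O(\gamma)$. Lemma 5 gives $|u_j|=O(\sqrt\omega)$, and $|\zeta_j|=O(1)$. Then (7) bounds $|h_j|$ by a constant that does not depend on $C_0$.

We split the score as $\langle e_c,h_J\rangle+\langle b_c^J-e_c,h_J\rangle$.

**The first part.** For $\theta=e_c$ we have $\varsigma\le2\gamma^{3/2}$. Lemma 5 gives $\langle e_c,u_j\rangle=O(\gamma^{3/2})$. By (G3) and (9),
$$\langle e_c,N_j\rangle=\tilde O\big(\gamma d^{-1/2}(1+\gamma^{3/2}/s)\big)=\tilde O(\gamma^{5/2}).$$
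Moreover $\langle e_c,\zeta_j\rangle=0$, $\langle e_c,\bar p_0\rangle=-\gamma\pi_c$, and $\langle e_c,q_j\rangle=\mathbb 1(y_{j-1}=c)+\tilde O(\gamma)$. The operator $Q$ maps this indicator sequence to $\tilde O(\gamma^2)$. By (7),
$$\langle e_c,h_J\rangle/\gamma\approx\mathbb 1(c=y').$$

**The second part.** Each row of $Q$ has $\ell^2$ norm $O(\gamma)$, so $Q\zeta\approx0$ by (G2). The map $S_j$ changes by $O(\gamma s)$ per step, so
$$(Qu)_J=sS_J\bar a+O(s^2/\gamma),\qquad \bar a=\sum_iQ_{Ji}a_{y_i}.$$
Therefore
$$\bar p_J\approx\Pi_Je_*-\sqrt\omega\,\hat S_J\bar a,\qquad h_J\approx\Pi_Je_*+\sqrt\omega\,\hat S_J(a_y-\bar a)+\zeta_J.$$
The increments of $\bar p$ are $O(\gamma^2)$, so (8) gives
$$(b_c^J-e_c)/\gamma\approx\mathbb 1(c=y')\,\bar p_J+Y_c/\sqrt\omega+\sum_{i<J}\chi_{i,c}\zeta_i.$$

By Lemma 5, the components of each $\hat S_j$ along $e_*$ and in $\mathcal N$ are $O(\gamma^{1/2})$. By (G2), $\langle\zeta_i,\zeta_J\rangle\approx0$. Hence
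$$\langle b^J_c-e_c,h_J\rangle/\gamma=\Pi_J^2\,\mathbb 1(c=y')+\langle Y_c,\hat S_J(a_y-\bar a)\rangle+O(\omega).$$

Each class has total weight $\tilde O(\gamma^2)$ in $\bar a$. By (1), $|\langle a_c,\bar a\rangle|\le2\rho$ for all $c$, and so $|\bar a|^2\le2\rho$. Lemma 5 now gives $\langle Y_c,\hat S_J\bar a\rangle=O(\rho+\tau\sqrt\rho)=O(\rho)$. Expanding $\langle Y_c,\hat S_Ja_y\rangle$ with Lemma 5 completes the proof. ∎

### D.5 Closing the induction and counting mistakes

We measure scores in units of $\gamma$.

**Before the window.** Here $\Gamma_J=0$. By Lemma 6, class $y'$ has score at least $1-O(\rho)$, and every other class has score at most $1-\rho_1+O(\rho)$. The prediction is $y'$. This proves (H) before $T_1$, and with it the second claim of Theorem 2.

**Inside the window.** The score of $y$ is at least $1-O(\tau)$. Every class outside $\{y,y'\}$ has score $O(\tau)$. A mistake must therefore predict $y'\ne y$. This proves (H) up to $T_2$.

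It remains to count the mistakes in the window. There $\Pi_J=o(\rho)$, since $\gamma^2T_1\ge d^{\Omega(1)}$. The identity
$$(a-a')a^\top+a(a-a')^\top=(a-a')(a-a')^\top+aa^\top-a'a'^\top$$
and telescoping show that $a_y^\top\Gamma_Ja_y\ge-\omega r/d$.

Let $k_y$ be the number of earlier mistakes in the window with true label $y$. For $y\ne y'$, Lemma 6 and (1) give
$$F_{t,y}/\gamma\ge g^2(1+\omega k_y)-O(\rho),\qquad F_{t,y'}/\gamma\le1+|a_{y'}^\top\Gamma_Ja_y|+O(\rho).$$
Since $g^2\ge1-2\rho_1$, every mistake satisfies at least one of
$$k_y=O(\rho_1/\omega)\qquad\text{or}\qquad|a_{y'}^\top\Gamma_Ja_y|>\rho.$$

There are $O(d\rho_1/\omega)$ mistakes of the first kind in total.

For the second kind we use the unconditioned process. Both $y'$ and $\Gamma_J$ are determined by the past, and $y$ is a fresh uniform label. By (1) and Chebyshev's inequality,
$$\mathbb P\big(\|\Gamma_J\|\le4\tau,\ |a_{y'}^\top\Gamma_Ja_y|>\rho\big)\le\frac{16\tau^2}{r\rho^2}\le16\tau^2.$$

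The window has at least $\tau d/\omega$ steps. The mistake probability, averaged over the window, is therefore
$$O(\rho_1/\tau+\tau^2+1/d)=O(r^{-1/18}).$$
The mistake probability at step $T$ equals the expected test error after $T$ steps. So some deterministic $T\in[T_1,T_2)$ has expected test error $O(r^{-1/18})$. Lemma 4(b), with $\eta=\gamma/\sqrt{\kappa_0}$, transfers both claims to the network as $n\to\infty$. ∎
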